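# Optimal Training Data Release under Label Differential Privacy with Conditional Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local release of training data when each label must be protected both from an attacker who already knows the features and from one who would use the released features to infer it. Busa-Fekete et al. (2023) obtained both protections from a generator of synthetic features. Their privacy bound is twice that of randomized response plus the error of the generator, and it comes with no guarantee for learning. We first show that a small change to their mechanism removes the factor of two. We then give a new mechanism that, under the same assumption, reaches every privacy level however large the generator's error. We bound the number of users it needs for learning, and prove that the bound is optimal up to a factor depending only on the Rényi order. For classification, optimality holds among all non-interactive local mechanisms. For general bounded losses, it holds among all such mechanisms that access the generator by sampling.

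## 1. Introduction

Suppose that users contribute labeled examples to a dataset that will be published. Only the labels are sensitive. Each user randomizes their own example once, before anyone has chosen a model class. A lender might release transaction histories in this way, labeled by whether the customer defaulted. Noise on the label alone does not protect the customers, since a history can predict a default.

Busa-Fekete et al. (2023) formalized this concern as label differential privacy with *conditional* features, in contrast to the usual definition with *static* features. Their main theorem provides both guarantees, given a generator whose class-conditional distributions are within Rényi divergence $\Delta$ of the true ones. With $k$ labels and noise level $\lambda$, their *double randomized response* has privacy loss at most

$$2\log\left(1+\frac{(1-\lambda)k}{\lambda}\right)+\Delta .$$

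This leaves three questions. Is the factor of two needed? Can the privacy loss be smaller than $\Delta$? And how much can be learned from the best mechanism that has both guarantees?

**Our contributions.** We answer these questions as follows.

- We modify double randomized response so that its privacy loss is at most $\log(1+(1-\lambda)ke^{\Delta}/\lambda)$. The noise level and the output format are unchanged (Theorem 5.2).
- Our main result is a mechanism that has both guarantees at any Rényi order $\alpha\in(1,\infty]$ and any level $\varepsilon>0$. Its output allows any finite class $\mathcal H$ to be learned to excess risk $\eta$ from $O(V\log|\mathcal H|/\eta^2)$ users, for an explicit factor $V$ that does not depend on the feature space (Theorem 6.2).
- We prove a matching lower bound for all $k$, $\varepsilon$ and $\Delta>0$ (Theorem 7.2). For classification with $\varepsilon\le1$, the optimal factor has order $(ke^\Delta)^{\alpha-1}/\varepsilon$ for $\alpha\le2$, order $ke^\Delta/\varepsilon$ for $2\le\alpha<\infty$, and order $ke^{2\Delta}/\varepsilon^4$ for $\alpha=\infty$.
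- We show that double randomized response, calibrated by its published bound, has a factor of $\Omega(k^3/\varepsilon^4)$ for every learner (Theorem 7.3).

## 2. Related Work

Label differential privacy goes back to Chaudhuri and Hsu (2011). For static features and pure local privacy, Chua et al. (2026) determined the optimal rates of convex optimization. Their mechanism publishes the features, so it gives no conditional guarantee. Sekiguchi et al. (2025) revisited the conditional definition through a new leakage measure and experiments. We know of no earlier tight learning bounds under the two guarantees together.

The conditional definition is an instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014). Lopuhaä-Zwakenberg and Goseling (2021) require its pure version over a set of distributions on a finite domain, and optimize mutual information. Their conditional reporting protocol ties the noise on the features to the noise on the secret, an idea that Mechanism 1 also uses. They do not impose the static guarantee.

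Mechanism 2 combines known ingredients. Dummy records were used by Li et al. (2020). Murakami et al. (2025) showed that sampling together with a one-sided geometric number of dummies makes a histogram purely private. We encode labels by the optimized unary encoding of Wang et al. (2017), as do Chua et al. (2026). Our contribution is to apply these tools with an imperfect generator on an arbitrary feature space, and to show that the combination is optimal.

Our lower bound starts from an averaged $\chi^2$ calculation in the style of Acharya et al. (2020). We apply it to parities, which are known to be hard under local privacy (Kasiviswanathan et al., 2011). Amorino and Gloter (2023) found that privacy costs multiply when coordinates must be randomized separately. We obtain a product without assuming such separation.

## 3. Preliminaries

The feature space is $\mathcal X$ and the label space is $\mathcal Y=[k]$, with $k\ge2$. A distribution $P$ on $\mathcal X\times\mathcal Y$ is specified by a label marginal and a feature distribution $P_y$ for each label. A *generator* is a family $Q=(Q_y)_{y\in\mathcal Y}$ of feature distributions.

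For $1<\alpha<\infty$ we write $\beta=\alpha-1$. The Rényi divergence is

$$D_\alpha(S\|R)=\frac1\beta\log \mathrm E_R\left[\left(\frac{dS}{dR}\right)^\alpha\right],$$

and $D_\infty(S\|R)=\log\operatorname{ess\,sup}dS/dR$. Both are infinite unless $S\ll R$, and neither increases under post-processing (Mironov, 2017). We call $P$ *$\Delta$-close* to $Q$ if $D_\alpha(P_y\|Q_y)\le\Delta$ for every $y$.

For a loss $\ell:\widehat{\mathcal Y}\times\mathcal Y\to[0,1]$, the *risk* of a predictor $h$ is $\mathrm E_P[\ell(h(x),y)]$. Its *excess risk* over a class $\mathcal H$ is its risk minus the least risk in $\mathcal H$.

**Definition 3.1** (Width). Let $\bar\ell(\hat y)$ be the average of $\ell(\hat y,y)$ over $y$. A loss has *width at most* $w\in[k]$ if $\sum_y(\ell(\hat y,y)-\bar\ell(\hat y))^2\le w$ for every prediction $\hat y$.

The zero-one loss has width at most $1$, the top-$w$ error has width at most $w$, and every loss has width at most $k$.

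The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\alpha$.

## 4. Privacy Definitions

A mechanism $M$ is a random function of one labeled example, applied independently by each user. The first two definitions are those of Busa-Fekete et al. (2023), with an arbitrary output space.

**Definition 4.1** (Static features). $M$ is *$(\alpha,\varepsilon)$-label Rényi differentially private* if $D_\alpha(M(x,y)\|M(x,y'))\le\varepsilon$ for all $x,y,y'$.

**Definition 4.2** (Conditional features). $M$ is *$(\alpha,\varepsilon,P)$-label Rényi differentially private* if $D_\alpha(M(X,y)\|M(X',y'))\le\varepsilon$ for all $y,y'$, where $X\sim P_y$ and $X'\sim P_{y'}$.

The third definition names the conclusion of their main theorem.

**Definition 4.3** (Both guarantees). $M$ is *$(\alpha,\varepsilon,\Delta)$-private for $Q$* if it satisfies Definition 4.1, and satisfies Definition 4.2 for every $P$ that is $\Delta$-close to $Q$.

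## 5. Removing the Factor of Two

Double randomized response keeps the features with probability $1-\lambda$, and otherwise draws them from $Q_{y'}$ for a uniform label $y'$. Independently, it keeps the label with probability $1-\lambda$, and otherwise draws it uniformly. Let $\varepsilon_0=\log(1+(1-\lambda)k/\lambda)$.

**Theorem 5.1** (Busa-Fekete et al. (2023), Theorem 7.1). *Double randomized response is $(\alpha,2\varepsilon_0+\Delta,\Delta)$-private for $Q$.*

The factor of two arises because the features and the label give the attacker two independent views of $y$. Mechanism 1 makes the second view a post-processing of the first.

> **Mechanism 1** Chained randomized response
>
> **Given:** Noise level $\lambda\in(0,1]$; generator $Q$.
>
> **Input:** Labeled example $(x,y)$.
>
> 1. With probability $1-\lambda$ let $(x',y')=(x,y)$. Otherwise draw $y'$ uniformly and $x'\sim Q_{y'}$.
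> 2. With probability $1-\lambda$ let $\tilde y=y'$. Otherwise draw $\tilde y$ uniformly.
> 3. **Return** $(x',\tilde y)$.

**Theorem 5.2.** *For all $\alpha\in(1,\infty]$ and $\Delta\ge0$, Mechanism 1 is $(\alpha,\varepsilon,\Delta)$-private for $Q$ with*

$$\varepsilon=\log\left(1+\frac{(1-\lambda)ke^{\Delta}}{\lambda}\right)\le\varepsilon_0+\Delta .$$

The two mechanisms keep the real features equally often, and behave identically when they do. The new bound tends to zero as $\lambda\to1$, for every $\Delta$. Busa-Fekete et al. (2023, Theorem 7.2) show that releasing the noisy label alone costs $\varepsilon_0$ in the limit $\alpha\to\infty$. Theorem 5.2 matches this baseline as $\Delta\to0$.

## 6. Achieving the Optimal Tradeoff

When $\varepsilon$ is small compared with $\log k+\Delta$, Mechanism 1 discards most real examples. Mechanism 2 instead hides the real example in a list of synthetic ones.

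> **Mechanism 2** Padded release
>
> **Given:** $p\in(0,1]$, $\lambda\in(0,1)$, $q\in(0,\frac12]$, an integer $r\ge0$, and $u>1$; generator $Q$.
>
> **Input:** Labeled example $(x,y)$.
>
> 1. With probability $1-p$, **return** $\perp$.
> 2. For each label $j$, independently draw $N_j$ with $\Pr[N_j=r+t]=(1-q)q^t$ for $t=0,1,\dots$. Put $N_j$ examples with label $j$ and independent features from $Q_j$ in a list $L$.
> 3. With probability $1-\lambda$, add $(x,y)$ to $L$.
> 4. Shuffle $L$ uniformly. Replace each label $y'$ in $L$ by $k$ independent bits $b_1,\dots,b_k$, where $b_{y'}$ has mean $\frac12$ and the others have mean $\frac1{u+1}$.
> 5. Build an independent list $L_0$ using Steps 2 and 4 only. **Return** $(L,L_0)$.

The list $L_0$ lets the learner cancel the synthetic examples without access to the generator.

**Theorem 6.1.** *Let $\Lambda=e^\Delta$ if $\alpha=\infty$, and otherwise let $\Lambda=\min\{e^\Delta,\,2^{\alpha^2/\beta}\max(1,e^\Delta/(r+1))\}$. Define*

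$$\varepsilon_1=\max\left\{\log u,\ \log\left(1+\frac{(1-\lambda)\Lambda}{\lambda q}\right)\right\}.$$

*With $p=1$, Mechanism 2 is $(\alpha,\varepsilon_1,\Delta)$-private for $Q$. For finite $\alpha$ and any $p$, it is $(\alpha,\varepsilon,\Delta)$-private for $Q$ whenever $e^{\beta\varepsilon}-1\ge p(e^{\beta\varepsilon_1}-1)$.*

To state our main result, let

$$\bar\varepsilon=\min(1,\varepsilon),\qquad A=\max(1,ke^{\Delta-\varepsilon}),\qquad B=\max(1,we^{-\varepsilon}),$$

and let $\Gamma_a(t)=\max(1,a/t)\max(1,1/t)$. Define

$$V=\begin{cases}A^{\alpha-1}/\bar\varepsilon,&1<\alpha\le2,\\ AB^{\alpha-2}/\bar\varepsilon,&2\le\alpha\le3,\\ AB/\bar\varepsilon,&3\le\alpha<\infty,\\ \Gamma_k\big(e^{-\Delta}(e^\varepsilon-1)\big)\,\Gamma_w(e^\varepsilon-1),&\alpha=\infty.\end{cases}$$

**Theorem 6.2.** *Let $\alpha\in(1,\infty]$, $\varepsilon>0$, $\Delta\ge0$ and $w\in[k]$. There are parameters, depending only on $(\alpha,\varepsilon,\Delta,k,w)$, for which Mechanism 2 has the following properties for every generator $Q$ and every loss $\ell$ of width at most $w$.*

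1. *It is $(\alpha,\varepsilon,\Delta)$-private for $Q$.*
2. *For every predictor $h$ there is a function of the output that, on every input $(x,y)$, has mean $\ell(h(x),y)$ and second moment $\lesssim V$.*
3. *For every finite class $\mathcal H$ and all $\eta,\delta\in(0,\frac12]$, there is a learner that uses the outputs of $n\lesssim V\log(|\mathcal H|/\delta)/\eta^2$ users drawn i.i.d. from any $P$, and has excess risk at most $\eta$ with probability at least $1-\delta$.*

One can read $A$ as the cost of hiding the features and $B$ as the cost of hiding the label. Up to order two, the static guarantee adds nothing to the first cost. From order three on, the two costs multiply. At $\alpha=\infty$ and $w=k$, the second factor has the order found by Chua et al. (2026) for convex optimization with static features.

Note that $V\lesssim1$ once $\varepsilon\ge\log k+\Delta$, whereas Theorem 5.1 with $\lambda=\frac12$ requires $\varepsilon>2\log k+\Delta$.

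## 7. Limiting What Any Mechanism Can Achieve

All the mechanisms above use the generator only by drawing from it.

**Definition 7.1** (Sampling mechanism). A *sampling mechanism with budget $T$* accesses $Q$ only by choosing labels $j$, possibly adaptively, and receiving fresh draws from $Q_j$. For every input and generator, its number of draws has second moment at most $T$.

The mechanism of Theorem 6.2 has a finite budget that does not depend on $\mathcal X$. Below, a learner *succeeds for $Q$* if, for every $P$ that is $\Delta$-close to $Q$, it has excess risk at most $\eta$ with probability at least $2/3$. The learner may know $Q$ and may output a predictor outside $\mathcal H$.

**Theorem 7.2.** *Let $\alpha\in(1,\infty]$, $\varepsilon,\Delta>0$, $w\in[k]$ and $T\ge1$. There are a finite $\mathcal X$, a loss of width at most $w$, and a finite class $\mathcal H$, which can be taken arbitrarily large, such that the following hold for all $0<\eta\le\min(1,\Delta)/9$.*

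1. *Suppose that a sampling mechanism with budget $T$ is $(\alpha,\varepsilon,\Delta)$-private for every generator, and that a learner given the outputs of $n$ users succeeds for every generator. Then*
$$n\gtrsim \frac{V\log|\mathcal H|}{\eta^2}.$$
2. *If $w=1$, or $\alpha\le2$, or $\alpha=\infty$, then there is a single generator $Q$ such that the same bound holds for every mechanism that is $(\alpha,\varepsilon,\Delta)$-private for $Q$ and every learner that succeeds for $Q$.*

*When $w=1$, the loss is the zero-one loss.*

The mechanism in Part 2 may depend arbitrarily on $Q$ and $\mathcal H$. In particular, the factor $\varepsilon^{-4}$ under pure privacy cannot be avoided for any $\Delta>0$.

Our last result shows that the gain over Theorem 5.1 could not have been obtained by better learning from the old release.

**Theorem 7.3.** *Let $k$ be even and $0<\Delta<\varepsilon\le1$. Run double randomized response with any $\lambda$ such that $2\varepsilon_0+\Delta\le\varepsilon$. On all sufficiently large instances from Theorem 7.2 with $w=1$, every successful learner needs $n\gtrsim k^3\varepsilon^{-4}\log|\mathcal H|/\eta^2$.*

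In this range, Mechanism 2 saves a factor of order at least $k^2/\varepsilon^3$ at each finite $\alpha$, and of order $k^2$ at $\alpha=\infty$.

## 8. Conclusion

We have sharpened the privacy bound for releasing data with synthetic features, and determined the sample cost of providing static and conditional label privacy together. One case remains open. When $2<\alpha<\infty$ and $w>1$, a mechanism that can evaluate the generator's densities might improve on ours, although by at most a factor of order $B$. It would also be interesting to know whether interaction between users and the learner helps.

## A. Proofs of Theorems 5.2 and 6.1

**Lemma A.1.** *If $D_\alpha(S\|R)\le\log c$, then for every distribution $S'$,*

$$D_\alpha\big(\lambda R+(1-\lambda)S\,\big\|\,\lambda R+(1-\lambda)S'\big)\le\log\left(1+\frac{(1-\lambda)c}{\lambda}\right).$$

*Proof.* The second mixture is at least $\lambda R$. So the left side is at most $\log(1/\lambda)+D_\alpha(\lambda R+(1-\lambda)S\|R)$. Let $U=dS/dR$. Minkowski's inequality in $L^\alpha(R)$ and concavity give

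$$\|\lambda+(1-\lambda)U\|_\alpha\le\lambda+(1-\lambda)c^{\beta/\alpha}\le(\lambda+(1-\lambda)c)^{\beta/\alpha},$$

where $\beta/\alpha$ is read as $1$ if $\alpha=\infty$. Hence the last divergence is at most $\log(\lambda+(1-\lambda)c)$. □

*Proof of Theorem 5.2.* For fixed $x$, the output is a mixture of randomized response on $y$ and a distribution that does not depend on $y$. Its likelihood ratios are therefore at most $e^{\varepsilon_0}\le e^\varepsilon$.

For the conditional guarantee, let $R$ be the law of the synthetic pair in Step 1, and let $S_y$ be the law of $(X,y)$ with $X\sim P_y$. Then $D_\alpha(S_y\|R)=\log k+D_\alpha(P_y\|Q_y)\le\log(ke^\Delta)$. Step 1 produces the law $\lambda R+(1-\lambda)S_y$, and Step 2 is post-processing. Apply Lemma A.1. □

The next lemma is a standard moment bound of Rosenthal type.

**Lemma A.2.** *Let $\alpha<\infty$. Let $U_1,\dots,U_n\ge0$ be i.i.d. with $\mathrm EU_1=1$ and $\mathrm EU_1^\alpha\le e^{\beta\Delta}$. If $n\ge r+1$, their average $\bar U$ satisfies $\mathrm E\bar U^\alpha\le\Lambda^\beta$.*

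*Proof.* Let $\mu=\mathrm E\bar U^\alpha$. Convexity gives $\mu\le e^{\beta\Delta}$. Write $\bar U=U_1/n+U'$, where $0\le U'\le\bar U$ and $U'$ is independent of $U_1$. By symmetry,

$$\mu=\mathrm E[U_1\bar U^\beta]\le2^\beta\left(\frac{\mathrm EU_1^\alpha}{n^\beta}+\mathrm E(U')^\beta\right)\le2^\alpha\max\left\{(e^\Delta/n)^\beta,\ \mu^{\beta/\alpha}\right\}.$$

So $\mu\le2^\alpha(e^\Delta/n)^\beta$ or $\mu\le2^{\alpha^2}$. □

*Proof of Theorem 6.1.* First let $p=1$. For fixed $x$, the label $y$ affects only the bit vector attached to the real example. Changing $y$ changes the laws of two bits, and the likelihood ratio is at most $\frac{u+1}{2}\cdot\frac{2u}{u+1}=u$. This proves the static guarantee.

For the conditional guarantee, arrange the features from Step 2 in an array with one row per label, and let $R$ be its law. Let $S_y$ be its law after a draw from $P_y$ is inserted at a uniform position in row $y$. The output is a post-processing of $\lambda R+(1-\lambda)S_y$, by a map that does not depend on $y$.

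We have $\Pr[N_y=n-1]/\Pr[N_y=n]=1/q$ for $n>r$. So if row $y$ is $(x_1,\dots,x_n)$ with $n>r$, then

$$\frac{dS_y}{dR}=\frac1{qn}\sum_{l=1}^n\frac{dP_y}{dQ_y}(x_l).$$

The density is zero if $n=r$. For $\alpha=\infty$ it is at most $\Lambda/q$. For finite $\alpha$, Lemma A.2 and $\Pr[N_y>r]=q$ bound its $\alpha$th moment by $(\Lambda/q)^\beta$. In both cases Lemma A.1 applies with $c=\Lambda/q$.

Finally, Step 1 replaces each quantity $e^{\beta D_\alpha}$ by $1-p+pe^{\beta D_\alpha}$, which proves the claim for general $p$. □

## B. Proof of Theorem 6.2

**The estimator.** For a list entry $(x',b)$, let

$$f(x',b)=\bar\ell(h(x'))+\sum_j\big(\ell(h(x'),j)-\bar\ell(h(x'))\big)\frac{b_j-\frac1{u+1}}{\frac12-\frac1{u+1}}.$$

Given the underlying example $(x',y')$, this has mean $\ell(h(x'),y')$. The bits are independent. The bit $b_{y'}$ has variance $\frac14$ and the others have variance at most $\frac1{u+1}$. So the second moment of $f$ is at most

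$$1+\frac{(u+1)^2+4w(u+1)}{(u-1)^2}\lesssim\Gamma_w(u-1).$$

Our estimator is $0$ on the output $\perp$, and otherwise is

$$\frac1{p(1-\lambda)}\Big(\sum_{L}f-\sum_{L_0}f\Big).$$

The synthetic parts of the two sums are i.i.d. and independent of the real part. Thus the estimator has mean $\ell(h(x),y)$.

Since $\mathrm EN_j\le r+2q$ and $\operatorname{Var}N_j\le4q$, the law of total variance shows that each synthetic part has variance $\lesssim k(r+q)\Gamma_w(u-1)$. The second moment of the estimator is therefore

$$\lesssim\frac{(1+k(r+q))\,\Gamma_w(u-1)}{p(1-\lambda)^2}.\tag{1}$$

**Parameters for $\alpha=\infty$.** Let $\tau=e^{-\Delta}(e^\varepsilon-1)$, and take

$$p=1,\quad r=0,\quad u=e^\varepsilon,\quad q=\min(\tfrac12,\tfrac1\tau),\quad\lambda=\frac1{1+q\tau}.$$

Then $\varepsilon_1=\varepsilon$ and $1-\lambda\ge q\tau/2$. The ratio $(1+kq)/(q\tau)^2$ equals $1+k/\tau$ if $\tau\ge2$, and is at most $4k/\tau^2$ otherwise. So (1) is $\lesssim V$.

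**Parameters for finite $\alpha$.** Let $W\ge1$ and $U=e^\varepsilon W$, and take

$$\lambda=\tfrac12,\quad u=1+U,\quad r=\lfloor e^\Delta/U\rfloor,\quad q=\min(\tfrac12,e^\Delta/U).$$

If $q=e^\Delta/U$, then $\Lambda/q\le U$. If $q=\frac12$, then $\Lambda/q\lesssim U$ because $r+1\ge e^\Delta/U$. Hence $e^{\varepsilon_1}\le CU$ for some $C\ge1$ depending only on $\alpha$. By Theorem 6.1, the mechanism is private with $p=(e^{\beta\varepsilon}-1)/(CU)^\beta\le1$.

We have $p\gtrsim\bar\varepsilon W^{-\beta}$, $k(r+q)\le2A/W$ and $w/U\le B/W$. So (1) is

$$\lesssim W^\beta\max(1,A/W)\max(1,B/W)/\bar\varepsilon .$$

Take $W=A$ if $\alpha\le2$, $W=B$ if $2<\alpha\le3$, and $W=1$ if $\alpha>3$. Since $B\le A$, each choice gives $V$. This proves Parts 1 and 2.

**Learning.** We use the median of means. Split the users into an odd number of blocks, at least $8\log(|\mathcal H|/\delta)$ of them, each of size $\lceil C'V/\eta^2\rceil$. For a large enough $C'$ depending only on $\alpha$, Chebyshev's inequality puts each block average within $\eta/2$ of the risk of $h$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this interval with probability at most $\delta/|\mathcal H|$. A union bound shows that minimizing the median over $\mathcal H$ gives Part 3. □

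## C. Proof of Theorem 7.2

We first reduce learning to a quantity $J$ that measures the information in one user's output. We then show that privacy forces $J\lesssim1/V$.

### C.1. The hard instance

If $\alpha\le2$, replace $w$ by $1$, which does not change $V$. Next replace $w$ by $\min(w,\lfloor k/2\rfloor)$, and then $k$ by the largest multiple of $2w$ that is at most $k$. This reduces $V$ by at most a factor of $6$. Leftover labels receive probability zero, and their true and synthetic feature distributions are both set to the synthetic distribution of a retained label. So we may assume $k=2wG$ for an integer $G$.

Let $N=2^d$ be sufficiently large in terms of $\alpha,\varepsilon,\Delta,k,T$. Labels and features are

$$y=(g,j,b)\in[G]\times\mathbb Z_w\times\{\pm1\},\qquad x=(g,a,i)\in[G]\times\mathbb Z_w\times\{0,1\}^d .$$

We call $g$ the *group*, $i$ the *index*, and the labels $(g,j,\pm1)$ a *pair*. Let $\mathcal S$ be the set of $(x,y)$ whose groups agree. Then $|\mathcal X|=kN/2$ and $|\mathcal S|=2w|\mathcal X|=kwN$.

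For $\sigma:\{0,1\}^d\to\mathbb Z_w$, define a generator that vanishes outside $\mathcal S$ by

$$Q^\sigma_{(g,j,b)}(g,a,i)=\frac1{2N}\left(\mathbf 1[a=j+\sigma_i]+\frac1w\right).$$

Call $(x,y)\in\mathcal S$ *heavy* if $a=j+\sigma_i$. The index is uniform under every $Q^\sigma_y$. The joint distribution $Q^\sigma(x,y)=Q_y^\sigma(x)/k$ is at least $1/(2|\mathcal S|)$ on $\mathcal S$.

For nonzero $\omega\in\{0,1\}^d$ and any $\psi:[G]\times\mathbb Z_w^2\to\{\pm1\}$, let $s(x,j)=(-1)^{\langle\omega,i\rangle}\psi(g,a,j)$. With $\gamma=9\eta$, define on $\mathcal S$

$$P^{\sigma,s}(x,y)=Q^\sigma(x,y)+\frac{\gamma\, b\, s(x,j)}{2|\mathcal S|}.$$

Since $\gamma\le1$ and $\omega\ne0$, this is a distribution with uniform labels. It is at most $(1+\gamma)Q^\sigma\le e^\Delta Q^\sigma$, so it is $\Delta$-close to $Q^\sigma$.

A prediction is a set of $w$ labels containing at most one label from each pair. The loss is $1$ if the set misses $y$, and $0$ otherwise. It has width at most $w$, and is the zero-one loss when $w=1$. Let $\mathcal H$ consist of the predictors

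$$h_s(x)=\{(g,j,s(x,j)):j\in\mathbb Z_w\}.$$

For large $N$ we have $N\le|\mathcal H|\le N^2$.

For finite $\alpha$ we draw $\sigma$ uniformly, and for $\alpha=\infty$ we fix $\sigma=0$. When $w=1$ there is only one $\sigma$. So in every case of Part 2 the instance has a single generator.

Let $M_{x,y}(z)$ be the output density on input $(x,y)$ with generator $Q^\sigma$, relative to a common dominating measure. Define

$$m=\sum_{(x,y)\in\mathcal S}Q^\sigma(x,y)M_{x,y},\qquad \Psi_{x,j}=M_{x,(g,j,1)}-M_{x,(g,j,-1)},$$

$$J=\mathrm E_\sigma\,\frac1{|\mathcal S|^2}\sum_{x,j}\int\frac{\Psi_{x,j}^2}{m}.$$

**Lemma C.1.** *Every successful learner has $nJ\gtrsim\log|\mathcal H|/\eta^2$.*

*Proof.* Under $P^{\sigma,s}$, the predictor $h_s$ selects the more likely label of every pair in the group of $x$, so it is optimal. A predictor $h$ loses at least $\gamma/|\mathcal S|$ for each $(x,j)$ with $(g,j,s(x,j))\notin h(x)$. There are $|\mathcal S|/2$ positions $(x,j)$. So excess risk at most $\eta<\gamma/8$ means that $h$ misses fewer than a quarter of them.

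Sign functions with different $\omega$ disagree on half of the positions, and at each such position $h$ misses at least one of the two labels. A successful output therefore determines $\omega$.

Draw $(\omega,\psi)$ uniformly. If $\omega=0$ were allowed, the variables $s(x,j)$ would be orthonormal. Excluding it raises the mean of a nonnegative function by at most a factor of $2$. One user's output density is

$$m_s=m+\frac\gamma{2|\mathcal S|}\sum_{x,j}s(x,j)\Psi_{x,j},$$

so $\mathrm E\,\mathrm{KL}(m_s\|m)\le\mathrm E\,\chi^2(m_s\|m)\le\gamma^2J/2$. Given $\sigma$, the mutual information between $s$ and the $n$ outputs is thus at most $n\gamma^2J/2$. By Fano's inequality it is at least $\frac23\log(N-1)-\log2$. □

### C.2. Finite orders

Write $K=ke^\Delta$ and $\varepsilon^*=e^{\beta\varepsilon}-1$, and let $\varphi(t)=t^\alpha-1-\alpha(t-1)\ge0$. Let $\operatorname{avg}_y$ denote the average over the $2w$ labels in the group of $x$. Define

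$$M_x=\operatorname{avg}_yM_{x,y},\qquad\nu=\frac{M_x}{|\mathcal X|\,m},\qquad v=\operatorname{avg}_y\left(\frac{M_{x,y}}{M_x}-1\right)^2 .$$

Informally, $\nu$ measures how strongly the output points to $x$, and $v$ measures what it says about the label of $x$. We have $\nu\le2$ because $Q^\sigma\ge1/(2|\mathcal S|)$, and $v\le2w$ because the ratios are nonnegative with average $1$.

Let $\mathbb E$ denote expectation over $\sigma$, a uniform $x$, and $z\sim M_x$. Since $\sum_j\Psi_{x,j}^2\le4wvM_x^2$,

$$J\le\mathbb E[\nu v]/w.\tag{2}$$

The static guarantee controls $v$, and the conditional guarantee controls $\nu$.

**Lemma C.2.** *If $\alpha\ge2$, then $\mathbb E\max(v,v^\beta)\le\varepsilon^*$. If $\alpha<2$, then $\mathbb Ev\lesssim\bar\varepsilon$.*

*Proof.* Let $\rho_y=M_{x,y}/M_x$. Definition 4.1 and the convexity of $t^{-\beta}$ give $\mathbb E\operatorname{avg}_y\rho_y^\alpha\le e^{\beta\varepsilon}$.

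For $\beta\ge1$, Jensen's inequality with weights $\rho_y/(2w)$ gives

$$\operatorname{avg}_y\rho_y^\alpha\ge(1+v)^\beta\ge1+\max(v,v^\beta).$$

For $\alpha<2$ we have $w=1$, so $\rho_y\in[0,2]$. On this interval $\varphi(t)\gtrsim(t-1)^2$. Hence $\mathbb Ev\lesssim\min(1,\varepsilon^*)\lesssim\bar\varepsilon$. □

**Lemma C.3.** *There is an event $\mathcal B$ of probability at most $2kT/N$ such that*

$$\xi=K\nu\cdot\mathbf 1[K\nu>512\text{ and }\mathcal B\text{ does not occur}]$$

*satisfies $\mathbb E\xi^\beta\lesssim\varepsilon^*$. If $w=1$, then $\mathcal B$ is empty and the mechanism need not be a sampling mechanism.*

*Proof.* Let $\Phi(f,\mu)=(f-4\mu)_+^\alpha\,\mu^{-\beta}$, with $\Phi(0,0)=0$. This is the perspective of a convex function, so it is jointly convex. It is nonincreasing in $\mu$. It is nondecreasing in $f$, and superadditive in $f$ because it is convex and vanishes at $f=0$.

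*Step 1: heavy examples.* Fix $\sigma$, a label $y$, and a set $I$ of $\lceil Ne^{-\Delta}\rceil$ indices. For large $N$ we have $e^\Delta/2\le N/|I|\le e^\Delta$. Let $P_y$ be $Q^\sigma_y$ conditioned on $i\in I$, and let $P_{y'}=Q^\sigma_{y'}$ for $y'\ne y$. This $P$ is $\Delta$-close to $Q^\sigma$.

Let $f$ be the output density given $y$, and let $\mu$ be the average of the output densities given the other labels. Then $\mu\le2m$. Definition 4.2 and convexity give $\int\mu\,\varphi(f/\mu)\le\varepsilon^*$. Since $(t-2)_+^\alpha\lesssim\varphi(t)$,

$$\int\Phi(f,m)\le\int\Phi(f,\mu/2)\lesssim\varepsilon^*.$$

The density $f$ is at least the sum of $e^\Delta M_{x,y}/(4N)$ over those $x$ with $(x,y)$ heavy and $i\in I$. Apply superadditivity, and average over a uniform $I$, which contains each index with probability at least $e^{-\Delta}$. Summing over $y$ gives

$$\sum_{(x,y)\text{ heavy}}\int\Phi\left(\frac{e^\Delta M_{x,y}}{4N},\,m\right)\lesssim K\varepsilon^*.\tag{3}$$

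*Step 2: averaging over the heavy pair.* Suppose $w>1$. Let $M^0_{x,y}\le M_{x,y}$ be the contribution of the runs in which no draw from the generator has the index $i$ of $x$. It does not depend on $\sigma_i$. Let $M_x^0=\operatorname{avg}_yM^0_{x,y}$ and $\tilde m_i=\mathrm E_{\sigma_i}m$. If $w=1$, simply let $M^0_{x,y}=M_{x,y}$, $M_x^0=M_x$ and $\tilde m_i=m$.

When $\sigma_i$ and $b$ are uniform, the heavy label $(g,a-\sigma_i,b)$ is uniform in the group of $x$. So (3) and Jensen's inequality give

$$\mathrm E_\sigma\sum_x\int\Phi\left(\frac{e^\Delta M^0_x}{4N},\,\tilde m_i\right)\lesssim K\varepsilon^*.\tag{4}$$

Let $\mathcal B$ be the event that $M_x^0<M_x/2$ or $\tilde m_i>4m$. It is empty if $w=1$. Outside $\mathcal B$, the integrand in (4) is at least

$$\Phi\left(\frac{e^\Delta M_x}{8N},\,4m\right)=4m\left(\frac{K\nu}{64}-4\right)_+^\alpha\gtrsim m\,\xi^\alpha=\frac{K}{|\mathcal X|}M_x\,\xi^\beta .$$

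Hence $\mathbb E\xi^\beta\lesssim\varepsilon^*$.

*Step 3: the probability of $\mathcal B$ when $w>1$.* Each draw has a uniform index, independent of the past. So $\int(M_x-M_x^0)\le T/N$. Where $M_x^0<M_x/2$ we have $M_x\le2(M_x-M_x^0)$, so this event has probability at most $2T/N$.

Now view $m$ as a sum over runs, including the choice of the input from $Q^\sigma$. A run depends on $\sigma$ only through one factor $Q^\sigma_{y'}(x')$ for the input and one for each draw. Such a factor depends on $\sigma_i$ only if $x'$ has index $i$, and it is always at least half its average over $\sigma_i$.

The runs in which index $i$ occurs at most once therefore contribute at most $2m$ to $\tilde m_i$. Let $e_i$ be the contribution of the other runs, so that $\tilde m_i\le2m+e_i$. The $t$th draw repeats an earlier index with probability at most $t/N$. Summing over draws and using the budget gives $\mathrm E_\sigma\sum_i\int e_i\le T/N$.

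Where $\tilde m_i>4m$ we have $M_x\le2|\mathcal X|m\le|\mathcal X|e_i$. Each index belongs to $k/2$ features, so this event has probability at most $kT/(2N)$. The two probabilities add to at most $2kT/N$. □

We now combine the lemmas. Since $\nu v/w\le4$, Eq. (2) gives

$$J\le\frac{512\,\mathbb Ev}{Kw}+\mathbb E\left[\frac\xi K\cdot\frac vw\right]+\frac{8kT}N.\tag{5}$$

The last term is at most $1/V$ for large $N$. Let $\theta=\min(\beta,2)$. We claim that

$$\mathbb E\frac vw\lesssim\frac{\bar\varepsilon}B,\qquad\mathbb E\left(\frac\xi K\right)^\theta\lesssim\frac{\bar\varepsilon}{A^\theta},\qquad\text{and, if }\alpha\ge2,\quad\mathbb E\left(\frac vw\right)^\theta\lesssim\frac{\bar\varepsilon}{B^\theta}.\tag{6}$$

For $\alpha<2$ the first bound is Lemma C.2, since $B=1$. The remaining bounds follow from Lemmas C.2 and C.3 in two cases.

- If $\varepsilon\le1$, use $\varepsilon^*\lesssim\varepsilon$, $\xi^\theta\le\xi^\beta$ and $v^\theta\le\max(v,v^\beta)$, together with $A\le K$ and $B\le w$.
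- If $\varepsilon>1$, the lemmas bound the $\beta$th moments by a constant times $e^{\beta\varepsilon}$. Use Jensen's inequality to pass to lower moments, together with $\xi\le2K$ and $v\le2w$.

By (6), the first term of (5) is $\lesssim\bar\varepsilon/(AB)\le1/V$.

If $\alpha<2$, then $\theta=\beta<1$. As $\xi/K$ and $v$ are at most $2$, the second term is $\lesssim\mathbb E(\xi/K)^\beta\lesssim\bar\varepsilon A^{-\beta}=1/V$.

If $\alpha\ge2$, then $1\le\theta\le2$, so $v/w\lesssim(v/w)^{\theta-1}$. By Hölder's inequality, the second term is

$$\lesssim\left(\frac{\bar\varepsilon}{A^\theta}\right)^{1/\theta}\left(\frac{\bar\varepsilon}{B^\theta}\right)^{(\theta-1)/\theta}=\frac{\bar\varepsilon}{AB^{\theta-1}}=\frac1V.$$

So $J\lesssim1/V$, and Lemma C.1 proves the theorem for finite $\alpha$.

### C.3. Pure privacy

Here the mechanism is arbitrary. Let $t=e^\varepsilon-1$ and $\tau=te^{-\Delta}$. Fix an output $z$ with $m(z)>0$, and put $\kappa(x,y)=M_{x,y}(z)/(|\mathcal S|m(z))$. Then $\sum_{\mathcal S}\kappa\le2$. Write $\kappa_\pm=\kappa(x,(g,j,\pm1))$. Since $J$ is the mean of $\sum_{x,j}(\kappa_+-\kappa_-)^2$ over $z\sim m$, it suffices to show that this sum is $\lesssim1/V$ for almost every $z$.

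Let $I$ be the set of indices at which some $\kappa(x,y)$ exceeds $1/V$. Indices outside $I$ contribute at most $2/V$ to the sum. Also $|I|\le2V$. So for large $N$, the fraction $\zeta=|I|/N$ satisfies $\zeta e^\Delta\le\min(\frac12,t)$ and $1/(1-\zeta)\le e^\Delta$.

Split $\sum_xQ_y(x)M_{x,y}(z)$ as $F_y+O_y$, where $F_y$ collects the indices in $I$. The average of $F_y+O_y$ over all $k$ labels is $m$.

For $y\ne y'$, choose $P_y$ and $P_{y'}$ as follows.

- $P_y/Q_y$ equals $e^\Delta$ on $I$ and $(1-\zeta e^\Delta)/(1-\zeta)$ elsewhere.
- $P_{y'}/Q_{y'}$ equals $0$ on $I$ and $1/(1-\zeta)$ elsewhere.

Both ratios are at most $e^\Delta$. Applying Definition 4.2 at $z$ and multiplying by $1-\zeta\ge\frac12$ gives

$$\tfrac12e^\Delta F_y+(1-\zeta e^\Delta)O_y\le e^\varepsilon O_{y'}.\tag{7}$$

There are finitely many choices of $(I,y,y')$, so for almost every $z$ all these inequalities hold together. This justifies letting $I$ depend on $z$.

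Given $y$, choose $y'\ne y$ with $O_{y'}\le2m$. If $t\ge1$, then (7) gives $F_y\le8\tau m$. If $t<1$, then (7) gives $O_y\le8m$. Adding (7) to its copy with $y$ and $y'$ exchanged then gives

$$\tfrac12e^\Delta F_y\le(t+\zeta e^\Delta)(O_y+O_{y'})\le20tm .$$

Since also $F_y\le km$, in all cases $F_y\le40\min(\tau,k)\,m$.

Recall that $Q_y(x)\ge1/(2wN)$ on $\mathcal S$, and that $Q_y(x)\ge1/(2N)$ on heavy examples. With $c=80\min(1,\tau/k)$, we get

$$\sum_{x:\,i\in I}\kappa(x,y)\le c\ \text{ for every }y,\qquad\kappa(x,y)\le c/w\ \text{ for heavy }(x,y)\text{ with }i\in I.$$

By Definition 4.1, the values $\kappa(x,\cdot)$ differ from one another by at most $t$ times their minimum. Every $x$ has a heavy label. Hence, over indices in $I$,

$$\max_{x,j}|\kappa_+-\kappa_-|\le c\min(1,t/w),\qquad\sum_{x,j}|\kappa_+-\kappa_-|\le\min(1,t)\min(2,kc).$$

The product of these two bounds is

$$\lesssim\min(1,\tau/k)\min(1,\tau)\min(1,t/w)\min(1,t)=1/V.$$

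So $J\lesssim1/V$, and Lemma C.1 completes the proof. □

## D. Proof of Theorem 7.3

Use the instance of Appendix C.1 with $w=1$. The average of the distributions $Q_y$ is uniform on $\mathcal X$, so double randomized response has

$$M_{x,y}(\tilde x,\tilde y)=\left((1-\lambda)\mathbf 1[\tilde x=x]+\frac\lambda{|\mathcal X|}\right)\left((1-\lambda)\mathbf 1[\tilde y=y]+\frac\lambda k\right).$$

Under $m$ the feature $\tilde x$ is uniform, and the second factor is always at least $\lambda/k$. So $m\ge\lambda/(k|\mathcal X|)$. Also

$$\sum_{\tilde x,\tilde y}\Psi_{x,j}^2\le2(1-\lambda)^2\left((1-\lambda)^2+\frac1{|\mathcal X|}\right).$$

Since $|\mathcal S|=2|\mathcal X|$, it follows that

$$J\le\frac{k(1-\lambda)^2}{2\lambda}\left((1-\lambda)^2+\frac1{|\mathcal X|}\right).$$

The condition $2\varepsilon_0+\Delta\le\varepsilon\le1$ gives $(1-\lambda)k/\lambda\le e^{\varepsilon/2}-1\le\varepsilon$. So $1-\lambda\le\varepsilon/k$ and $\lambda\ge\frac12$. For $|\mathcal X|\ge k^2/\varepsilon^2$ we obtain $J\le2\varepsilon^4/k^3$, and Lemma C.1 gives the result. □
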